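\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\def\T{{\mathrm{T}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\No}{\mathrm{No}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\fm}{\mathfrak{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Gradient-bridged Posterior at a Boundary Optimum:\\
A Necessary and Sufficient Condition for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient-bridged posterior replaces an optimization sub-problem by a kernel that shrinks its gradient with strength $\lambda$, and handles inequality constraints by a log-barrier of weight $1/t$. Its existing Bernstein--von Mises theorem assumes local asymptotic normality of the likelihood after the kernel has been integrated, and does not say for which $\lambda$ and $t$ this holds. In this article, we settle the question for regular finite-dimensional sub-problems, with assumptions only on the sampling model and the optimization problem. At an interior optimum, normality holds for every strength of shrinkage. At a boundary optimum, under a nondegeneracy condition, it holds if and only if
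$2\lambda-\chi\log(\lambda t^2/n)\to\infty$,
where $n$ is the sample size and $\chi$ is an explicit constant determined by the active constraints and their Lagrange multipliers. In particular, letting $\lambda$ diverge is not enough. We give the limiting covariance throughout the normal regime, and the non-normal limits outside it. The threshold arises because a sharp barrier turns the kernel into a spike-and-slab prior on the faces of the feasible region. We work out the results for maximum flow networks.
\end{abstract}

\noindent Keywords: Bernstein--von Mises theorem; Constraint relaxation; Interior point method; Linear programming; Phase transition.

\section{Introduction}

When a parameter is defined by an optimization problem, it often lies on the boundary of the feasible region. A maximum flow saturates some edges of its network, and a linear program with a unique solution attains it at a vertex. The bridged posterior of \citet{zeng2024} accommodates such a parameter $z$ by solving the problem at each value of the remaining parameter $\beta$. To avoid repeated optimization, \citet{zeng2025} introduced the \textit{gradient-bridged posterior}, with likelihood
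\begin{equation}\label{eq:gb}
L_n(\beta,z)=g_n(\beta,z)\exp\{-\lambda\|\nabla_z h_n(\beta,z)\|^2\},\qquad
h_n=f_n-\frac1t\sum_{j=1}^m\log r_j .
\end{equation}
Here $g_n$ describes the data, $f_n$ is the objective of the sub-problem, and $r_j\ge0$ are its constraints. The user chooses the shrinkage parameter $\lambda$ and the barrier parameter $t$.

The main theoretical result of \citet[Theorem 2]{zeng2025} is a Bernstein--von Mises theorem for $\beta$, built on \citet{bickel2012} and \citet{miller2021}. Its hypothesis is local asymptotic normality of the integral of $L_n$ over $z$. That property is derived from three further assumptions, which concern the conditional posterior itself and an expansion of $\log L_n$ with the kernel included. Taking $\lambda\to\infty$ is suggested as a way to meet the first of them. The barrier plays no explicit role, and the limiting precision matrix is not computed. It is therefore left open which tuning parameters lead to a normal posterior.

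Related work answers parts of this question for smooth constraints. \citet{duan2020} and \citet{cottom2026} study the limit of infinite penalty with the data held fixed, and the Jacobian factor it produces. \citet[Proposition 1]{rosen2026} obtain a normal limit for a constraint-relaxed posterior when the penalty is proportional to $n$. Recent quantitative normal approximations \citep{katsevich2026,rosa2026} rely on control of derivatives of the log-density or log-prior. In \eqref{eq:gb}, the derivatives of the log-kernel are unbounded at the boundary, and the mass can split between regions of very different widths. \citet{bochkina2014} treat a true parameter on the boundary, under a prior that does not change with $n$. To our knowledge, no earlier result covers the joint limit in $n$, $\lambda$ and $t$.

We show that the conclusion of \citet{zeng2025} holds at a boundary optimum exactly when
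\begin{equation}\label{eq:crit}
2\lambda_n-\chi\log(\lambda_nt_n^2/n)\longrightarrow+\infty ,
\end{equation}
with $\chi$ defined in \eqref{eq:chi} below. Necessity requires a nondegeneracy condition, and is strong: when \eqref{eq:crit} fails, no choice of center and covariance gives a normal approximation. The reason is a competition between height and volume. The kernel is largest in a layer of width $1/(t\sqrt\lambda)$ next to each active constraint. Leaving that layer costs only a factor $\exp(-c\lambda)$, because the gradient of $h_n$ stays bounded in the interior. The data, meanwhile, allow a slack of order $n^{-1/2}$. A sharper barrier thus brings the minimizer of $h_n$ closer to the exact solution, but can move the posterior away from it.

\section{Method}

\subsection{Sub-problems with a regular optimum}

Let $x=(\beta,z)$ range over an open set $\mathcal X\subseteq\bbR^{d+p}$, with $d$, $p$ and $m$ fixed. The objective $f_n$ may depend on the data. On $\mathcal C=\{x\in\mathcal X: r_j(x)>0\text{ for all }j\}$, write $R_n=\nabla_zh_n$. For a prior probability density $\pi_0$ on $\mathcal X$, the posterior has density proportional to $L_n\pi_0$ on $\mathcal C$. We write $q_n$ for the posterior law of $\sqrt n(\beta-\beta_0)$.

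\begin{assumption}\label{as:opt}
At a point $x_0=(\beta_0,z_0)\in\mathcal X$, we have $r_j(x_0)=0$ for $j\in A=\{1,\ldots,k\}$ and $r_j(x_0)>0$ for $j>k$. Near $x_0$, the functions $f_n$, $r_j$ and a nonrandom $f$ are twice continuously differentiable, and $\nabla_zf_n-\nabla_zf$ is $O_P(n^{-1/2})$ in the $C^1$ norm. Moreover:
\begin{enumerate}
\item[(a)] the $p\times k$ matrix $N$ with columns $\nabla_zr_j(x_0)$, $j\in A$, has rank $k$;
\item[(b)] $\nabla_zf(x_0)=N\nu$ for some $\nu\in(0,\infty)^k$;
\item[(c)] with $\mathcal L=f-\sum_{j\in A}\nu_jr_j$, the matrix $\nabla^2_{zz}\mathcal L(x_0)$ is positive definite on the null space of $N^\T$.
\end{enumerate}
\end{assumption}

These are the usual conditions of barrier theory \citep{fiacco1968}: independent active constraints, strict complementarity and second-order sufficiency. A linear program satisfies them, with $k=p$, when its solution is unique and nondegenerate. The case $k=0$ is an interior optimum. It includes unconstrained problems, and also a fixed $t$, by absorbing the barrier into $f_n$.

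As $t\to\infty$, with probability tending to one, $R_n(\beta_0,\cdot)$ has a unique strictly feasible zero $z_n$ near $z_0$; see Appendix \ref{app:coord}. We write $x_n=(\beta_0,z_n)$, and note that $x_n-x_0=O_P(n^{-1/2}+t^{-1})$.

\subsection{The shrinkage kernel as a prior on faces}

Let $k\ge1$ and $\gamma=t/\sqrt n$. If the active constraints have slack $\sigma/\sqrt n$, the barrier assigns them the multipliers $\mu=1/(\gamma\sigma)$. Here and below, operations on vectors in $\bbR^k$ are coordinatewise. Near $x_0$, the squared gradient is then close to
\[
U(\mu)=\|N(\nu-\mu)\|^2 .
\]
For $J\subseteq A$, let $\mu^J$ minimize $U$ over $\{\mu\ge0:\mu_j=0\text{ for }j\notin J\}$, and put $\delta_J^2=U(\mu^J)$. Thus $\delta_J$ is the distance from $\nabla_zf(x_0)$ to the cone generated by the constraint gradients indexed by $J$. We have $\delta_A=0$, and $\delta_J>0$ for $J\ne A$. Define
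\begin{equation}\label{eq:chi}
\chi=\max_{J\subsetneq A}\frac{k-|J|}{\delta_J^2}.
\end{equation}
For example, if the columns of $N$ are orthonormal, then $\chi=1/\min_j\nu_j^2$.

Call $J$ \textit{admissible} if $\mu^J_j>0$ for all $j\in J$. Both $\varnothing$ and $A$ are admissible. For any $J$, the support of $\mu^J$ is admissible and has the same distance $\delta_J$, so the maximum in \eqref{eq:chi} is attained at an admissible set. Let $\fm_J$ be Lebesgue measure on the face $\{\sigma\ge0:\sigma_j=0\text{ for }j\in J\}$, so that $\fm_A$ is the unit mass at zero. With $N_J$ the columns of $N$ indexed by $J$, give each admissible $J$ the weight
\begin{equation}\label{eq:w}
w_J=\Bigl(\frac{\pi}{\lambda\gamma^2}\Bigr)^{|J|/2}
\frac{\exp(-\lambda\delta_J^2)}{\det(N_J^\T N_J)^{1/2}\prod_{j\in J}(\mu_j^J)^2},
\qquad W=\sum_Jw_J .
\end{equation}
Sums involving $w_J$ run over admissible sets, and empty products equal one.

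\begin{lemma}\label{lem:faces}
Suppose that $\gamma\to\infty$, $\inf_n\lambda>0$ and $\lambda=O(\log\gamma)$. Fix $L$ larger than all coordinates of all $\mu^J$, and let
\[
m_n(\dd\sigma)=\exp[-\lambda U\{1/(\gamma\sigma)\}]\,1\{\min_j\sigma_j\ge1/(\gamma L)\}\,\dd\sigma .
\]
For every continuous $\varphi$ satisfying $|\varphi(\sigma)|\le C\exp(-c\|\sigma\|^2)$ for some $c,C>0$,
\[
\int\varphi\,\dd m_n=\sum_Jw_J\int\varphi\,\dd\fm_J+o(W).
\]
\end{lemma}

The kernel is therefore asymptotically a spike-and-slab prior. Only the term $J=A$ enforces all the active constraints.

\section{Asymptotic Theory}

Write $\ell_n(x)=\log g_n(x)-\log g_n(x_n)$. The kernel is not part of $\ell_n$. We usually omit the subscript on $\lambda_n$ and $t_n$.

\begin{assumption}\label{as:tune}
The density $\pi_0$ is continuous and positive at $x_0$. The tuning sequences are nonrandom, with $\inf_n\lambda_n>0$, $t_n\to\infty$ and $\log(\lambda_nt_n)=o(\sqrt n)$.
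\end{assumption}

\begin{assumption}\label{as:lan}
There are a nonrandom positive semidefinite matrix $I$ and vectors $\Delta_n=O_P(1)$ such that, for every $M$,
\[
\sup_{\|v\|\le M}\bigl|\ell_n(x_n+v/\sqrt n)-v^\T\Delta_n+\tfrac12v^\T Iv\bigr|=o_P(1).
\]
\end{assumption}

\begin{assumption}\label{as:tail}
For some $c>0$, one of the following holds, with the $O_P(1)$ term not depending on $x$:
\begin{enumerate}
\item[(a)] $\ell_n(x)\le O_P(1)-cn\min(\|x-x_n\|^2,1)$ for all $x\in\mathcal X$;
\item[(b)] $\lambda/\log(nt)\to\infty$, and $\ell_n(x)-\tfrac12\lambda\|R_n(x)\|^2\le O_P(1)-c\min(n\|x-x_n\|^2,n,\lambda)$ for all $x\in\mathcal C$.
\end{enumerate}
\end{assumption}

Assumptions \ref{as:lan} and \ref{as:tail}(a) are of the classical type \citep{ibragimov1981}, and together imply that $I$ is positive definite. They hold, for instance, in a minimal exponential family whose natural parameter $x$ has true value within $O_P(n^{-1/2})$ of $x_n$. This covers data generated at the barrier solution, for any $t$, and data generated at the exact optimum $x_0$, when $t\ge\sqrt n$. Assumption \ref{as:tail}(b) allows $I$ to be singular, so that $\beta$ may be identified only through the sub-problem. No derivatives of $g_n$ are required.

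Let $S$ be the $k\times(d+p)$ Jacobian matrix of $(r_j)_{j\in A}$ at $x_0$, and let $P$ be the orthogonal projection on the null space of $N^\T$. Put
\begin{equation}\label{eq:Gamma}
\Gamma_n=I+\frac{2\lambda}{n}G_1^\T G_1+\frac{2\lambda t^2}{n}G_2^\T G_2,
\qquad G_1=P\,\nabla^2_{zx}\mathcal L(x_0),\quad G_2=N\operatorname{diag}(\nu^2)S,
\end{equation}
with $G_2=0$ if $k=0$. Let $H_n^{-1}$ be the $(\beta,\beta)$ block of $\Gamma_n^{-1}$. As in \citet{zeng2025}, the center is the maximum likelihood estimator: $\hat\beta_n$ is the $\beta$-component of a point that maximizes $\log L_n$ over $\mathcal C$, up to $o_P(1)$.

When $I$ is invertible and $k\ge1$, we also use the $d\times k$ matrix
\[
B=(I^{-1}S^\T)_\beta\,(SI^{-1}S^\T)^{-1},
\]
where the subscript selects the rows for $\beta$. It holds the coefficients in the regression of $\beta$ on the active slacks under covariance $I^{-1}$.

\begin{theorem}\label{thm:main}
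Suppose that Assumptions \ref{as:opt}--\ref{as:tail} hold.
\begin{enumerate}
\item[(i)] If $k=0$ or \eqref{eq:crit} holds, then the eigenvalues of $H_n$ are eventually bounded away from zero and infinity,
\[
\sqrt n(\hat\beta_n-\beta_0)=(\Gamma_n^{-1}\Delta_n)_\beta+o_P(1),
\qquad
\dTV\bigl[q_n,\No\{\sqrt n(\hat\beta_n-\beta_0),H_n^{-1}\}\bigr]=o_P(1).
\]
If $\lambda/n$ and $\lambda t^2/n$ converge in $[0,\infty]$, then $H_n$ converges.
\item[(ii)] Suppose that $k\ge1$ and \eqref{eq:crit} fails, so that Assumption \ref{as:tail}(a) is in force. Suppose also that no column of $B$ is zero, and that $\Delta_n$ converges in distribution to a law with a density. Then, along a subsequence,
\[
\inf_{a,\Sigma}\dTV\{q_n,\No(a,\Sigma)\}
\]
converges in distribution to an almost surely positive random variable.
\end{enumerate}
\end{theorem}

The condition on $B$ says that each active constraint carries some information about $\beta$. A condition of this kind is needed, since the marginal limit cannot detect slacks that are independent of $\beta$.

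\begin{remark}
The factor $g_n$ may itself be an integral over further nuisance parameters, of any dimension, that do not enter the sub-problem. With $p=m=0$, part (i) reduces to the implication in \citet[Theorem 2]{zeng2025}, from local asymptotic normality of an integrated likelihood to posterior normality, with the tail condition in the form of Assumption \ref{as:tail}(a). For $p\ge1$, the hypothesis on the kernel in that theorem is replaced by \eqref{eq:crit}.
\end{remark}

\begin{remark}
Suppose that $\Delta_n$ converges in distribution to $\No(0,I)$. Since $\Gamma_n^{-1}I\Gamma_n^{-1}\preceq\Gamma_n^{-1}$, the usual credible ellipsoids in part (i) have at least their nominal asymptotic coverage. If $G_1$ and $G_2$ each either vanish or have a diverging coefficient in \eqref{eq:Gamma}, then $H_n$ tends to the Fisher information of the model with the exact solution $z=\hat z_\beta$, and the coverage is exact. At an interior optimum this asks for $\lambda/n\to\infty$. At a vertex we have $G_1=0$, and a logarithmic $\lambda$ suffices when $t$ is a power of $n$ exceeding $\sqrt n$.
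\end{remark}

We next describe the limits near and below the threshold. Let $V\sim\No(I^{-1}\Delta,I^{-1})$, and let $\phi_\Delta$ be the density of $SV$. For a measure $\fm$ on $\bbR^k$, draw $\sigma$ from the law proportional to $\phi_\Delta(\sigma)\fm(\dd\sigma)$, and then draw $V$ from its conditional law given $SV=\sigma$. Denote the resulting law of $V_\beta$ by $Q(\Delta,\fm)$.

\begin{theorem}\label{thm:limit}
Suppose that $k\ge1$ and that Assumptions \ref{as:opt}--\ref{as:lan} and \ref{as:tail}(a) hold.
\begin{enumerate}
\item[(i)] If $\gamma\to\infty$ and $\lambda=O(\log\gamma)$, then $\dTV\{q_n,Q(\Delta_n,\sum_Jw_J\fm_J)\}=o_P(1)$.
\item[(ii)] If $\gamma\to\gamma_0\in(0,\infty)$ and $\lambda\to\lambda_0<\infty$, then $\dTV\{q_n,Q(\Delta_n,\fm)\}=o_P(1)$, where
\[
\fm(\dd\sigma)=\exp[-\lambda_0U\{1/(\gamma_0\sigma+1/\nu)\}]\,1(\gamma_0\sigma+1/\nu>0)\,\dd\sigma .
\]
\end{enumerate}
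\end{theorem}

The two theorems give the limiting form of the posterior along a subsequence of any tuning sequence allowed by Assumption \ref{as:tune}. The limit in part (i) is a mixture over faces. It is analogous to the mixture over supports that \citet{castillo2015} obtain for explicit spike-and-slab priors.

\begin{remark}
If $\lambda=c\log\gamma$, then $w_J=\gamma^{-|J|-c\delta_J^2+o(1)}$. The posterior selects the faces that minimize $|J|+c\delta_J^2$, and selects the correct face alone exactly when $c>\chi$. In contrast, the proof shows that the expansion of $\hat\beta_n$ in Theorem \ref{thm:main}(i) holds whenever $\lambda\to\infty$. A well-behaved point estimate is thus no evidence that the posterior has passed the threshold.
\end{remark}

\section{Application: Flow Networks}

Consider a maximum flow problem with capacities $\beta$. Suppose that at $\beta_0$ the saturated edges form a cut of $k$ forward edges, that the network on each side of the cut is a tree, and that all flows are positive. The flows $z\in\bbR^k$ across the cut determine all the others. Then $f=-\sum_jz_j$, and the active constraints are $r_j=\beta_j-z_j$. Hence $-N$ is the identity matrix, $\nu=(1,\ldots,1)^\T$ and $\chi=1$.

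Suppose that each capacity and each optimal flow is measured $n$ times with standard normal errors, and that $t\ge\sqrt n$. The rows of $B$ for the cut edges form the invertible matrix $(SI^{-1}S^\T)^{-1}$. By Theorem \ref{thm:main}, the posterior of the capacities is asymptotically normal if and only if $2\lambda-\log(\lambda t^2/n)\to\infty$. For $t=n$, this reads
\[
\lambda-\tfrac12\log n-\tfrac12\log\log n\longrightarrow\infty .
\]

\begin{example}
Take a single edge, so that $z$ is maximized over $[0,\beta]$. Let $a_n$ and $b_n$ be $\sqrt n$ times the mean measurement errors of the capacity and the flow. Under the conditions of Theorem \ref{thm:limit}(i), $q_n$ is approximated by the density proportional to
\[
\phi(v-a_n)\bigl\{\Phi(v-b_n)+\omega_n\phi(v-b_n)\bigr\},
\qquad \omega_n=\Bigl(\frac{\pi n}{\lambda t^2}\Bigr)^{1/2}e^{\lambda},
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. As $\omega_n\to\infty$, the two sets of measurements are pooled. As $\omega_n\to0$, the limit is skewed, and the sub-problem contributes only the inequality $z\le\beta$.

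If only the flow is measured, then $I$ is singular, but Assumption \ref{as:tail}(b) holds whenever $\lambda/\log(nt)\to\infty$. Indeed, $\ell_n\le O_P(1)-n(z-z_n)^2/4$, which gives the bound if $|z-z_n|$ or $|R_n|$ exceeds a small constant. Otherwise, the identity $\beta-z=1/\{t(1+R_n)+1/z\}$ gives $|\beta-\beta_0|\le C(|z-z_n|+|R_n|/t)$, and the bound follows from $t^2\ge n$. The posterior of the unmeasured capacity is then asymptotically normal, with $H_n\to1$.
\end{example}

\section{Discussion}

The shrinkage and barrier parameters cannot be chosen separately. Increasing $t$ reduces the optimization error, but $\lambda$ must then grow with $\log t$ for the posterior to remain on the correct face. The required rate depends only on the active constraint gradients and their multipliers, which can be computed from one solution of the sub-problem.

Our results have three limitations. First, the variable $z$ that enters the sub-problem has fixed dimension, whereas the abstract conditions of \citet{zeng2025} allow a Hilbert space. Second, when $\beta$ is identified only through the sub-problem, we prove sufficiency and not a sharp threshold. Third, we do not treat degenerate optima or partially identified parameters. Both can occur in general flow networks.

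\appendix

\section{Proofs}

Throughout, $\tau=1/t$, and $c,C$ are positive constants that do not depend on $n$ and may change between lines.

\subsection{Proof of Lemma \ref{lem:faces}}

By passing to subsequences, we may assume that $\lambda$ is bounded or tends to infinity.

Suppose that $\lambda$ is bounded. Then $w_\varnothing=e^{-\lambda U(0)}$, and $w_J=o(w_\varnothing)$ for $J\neq\varnothing$. The density of $m_n/w_\varnothing$ is bounded and tends to one on $(0,\infty)^k$. Dominated convergence gives the claim.

Suppose that $\lambda\to\infty$. Put $\kappa=\lambda^{-2}$, so that $\lambda\kappa\to0$ and $\gamma\kappa\to\infty$. With $\mu=1/(\gamma\sigma)$, partition the support of $m_n$ into the cells
\[
\Omega_J=\{\kappa<\mu_j\le L\text{ for }j\in J,\ \ \mu_j\le\kappa\text{ for }j\notin J\},\qquad J\subseteq A .
\]
On $\Omega_J$ we have $\lambda U(\mu)=\lambda U(\mu_J,0)+O(\lambda\kappa)$. The coordinates $\sigma_j$ with $j\in J$ are at most $1/(\gamma\kappa)$, which tends to zero, and the others range over $[1/(\gamma\kappa),\infty)$. We integrate over the latter first, and substitute $\dd\sigma_j=\dd\mu_j/(\gamma\mu_j^2)$ for the former. This gives
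\[
\int_{\Omega_J}\varphi\,\dd m_n=\Bigl\{\int\varphi\,\dd\fm_J+o(1)\Bigr\}Z_J,
\qquad
Z_J=\gamma^{-|J|}\int_{(\kappa,L]^J}e^{-\lambda U(\mu_J,0)}\prod_{j\in J}\frac{\dd\mu_j}{\mu_j^2}.
\]

If $J$ is admissible, then $\mu^J$ is an unconstrained minimizer in the coordinates $J$, so $U(\mu_J,0)=\delta_J^2+\|N_J(\mu_J-\mu^J_J)\|^2$. Outside a fixed neighborhood of $\mu_J^J$, the integrand is at most $\lambda^{4k}e^{-\lambda\delta_J^2-c\lambda}$. Inside a small such neighborhood, the factor $\prod_j\mu_j^{-2}$ is continuous. Evaluating the Gaussian integral gives $Z_J=w_J\{1+o(1)\}$.

If $J$ is not admissible, let $J'\subsetneq J$ be the support of $\mu^J$. Then
\[
Z_J\le(\gamma\kappa)^{-|J|}e^{-\lambda\delta_J^2}\le C\gamma^{-1}\lambda^{3k}w_{J'}=o(W),
\]
because $\lambda=O(\log\gamma)$. Summing over the cells proves the lemma. \qed

\subsection{Local coordinates}\label{app:coord}

We first remove the randomness. For each $\epsilon>0$, there are events of probability at least $1-\epsilon$, for large $n$, with two properties. On them, all $O_P(1)$ terms in the assumptions are bounded by a constant. Also, all $o_P(1)$ terms are bounded by a nonrandom null sequence, where in Assumption \ref{as:lan} we let $M$ grow slowly with $n$. It therefore suffices to prove each $o_P(1)$ statement along deterministic sequences of data sets with these properties. We pass to subsequences freely, and assume that $\Delta_n\to\Delta$.

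Near $x_0$, let $\tilde N(x)$ have columns $\nabla_zr_j(x)$, $j\in A$. Let $E(x)$ be a continuously differentiable $p\times(p-k)$ matrix with orthonormal columns and $E^\T\tilde N=0$. Define
\begin{gather*}
F_n=\nabla_zf_n-\tau\sum_{j>k}\frac{\nabla_zr_j}{r_j},\qquad
\nu_n=(\tilde N^\T\tilde N)^{-1}\tilde N^\T F_n,\qquad e=E^\T F_n,\\
s=(r_j)_{j\in A},\qquad \mu=\tau/s,\qquad \xi=\nu_n-\mu .
\end{gather*}
Then
\begin{equation}\label{eq:split}
R_n=F_n-\tilde N\mu,\qquad \|R_n\|^2=\|e\|^2+\|\tilde N\xi\|^2 ,
\end{equation}
and $F_n-\nabla_zf=O(n^{-1/2}+\tau)$ in the $C^1$ norm.

Put $b=\beta-\beta_0$. The map $x\mapsto\theta=(b,e,s)$ converges in $C^1$ to a map that vanishes at $x_0$. Since $E^\T\nabla_zf=E^\T\nabla_z\mathcal L$ and $\nabla_z\mathcal L(x_0)=0$, the derivative of the limit at $x_0$ is
\[
Dv=\bigl(v_\beta,\ E(x_0)^\T\nabla^2_{zx}\mathcal L(x_0)v,\ Sv\bigr).
\]
If $Dv=0$, then $v_\beta=0$, $N^\T v_z=0$ and $v_z^\T\nabla^2_{zz}\mathcal L(x_0)v_z=0$, so $v=0$ by Assumption \ref{as:opt}(c). Thus $D$ is invertible. By the inverse function theorem, for large $n$ the map has an inverse $X_n$ on a fixed small cube $Y$ centered at zero. These inverses converge in $C^1$, are uniformly bi-Lipschitz, and have images containing a fixed ball about $x_0$.

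We regard functions of $x$ as functions of $\theta$. On $Y\cap\{s>0\}$, the unnormalized posterior density is
\[
p_n(\theta)\exp(\ell_n-\lambda\|R_n\|^2),\qquad p_n=(\pi_0\circ X_n)\,|\det\nabla X_n| .
\]
The factor $p_n$ is bounded, and tends to some $p_0>0$ along any sequence $\theta\to0$.

Next we use $\xi$ in place of $s$ as a coordinate. Write $u=(b,e)$ and fix $\delta<\min_j\nu_j/4$. Shrink $Y$ so that $\|\nu_n-\nu\|\le\delta/4$ on $Y$ for large $n$, and let
\[
\mathcal G=\{\theta\in Y:s>0,\ \|\xi\|\le\delta\}.
\]
Given $u$ and $\|\xi\|\le\delta$, the map $\mu\mapsto\nu_n(u,\tau/\mu)-\xi$ sends the ball $\|\mu-\nu\|\le2\delta$ into itself, with Lipschitz constant $O(\tau)$. Its fixed point $\mu(u,\xi)$ is continuously differentiable, with $\partial\mu/\partial\xi=-\mathrm{Id}+O(\tau)$ and $\partial\mu/\partial u=O(1)$. Hence $(u,\xi)$ are coordinates on $\mathcal G$.

By \eqref{eq:split}, the point with $(u,\xi)=0$ is the unique zero of $R_n$ with $b=0$. This is $x_n$. Denote its coordinates by $\theta^n=(0,s^n)$ and put $\mu^n=\tau/s^n$, so that $\mu^n\to\nu$. On $\mathcal G$,
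\begin{equation}\label{eq:slack}
s-s^n=\tau\,\frac{\xi+O(\tau\|\xi\|+\|u\|)}{\mu\,\mu^n},
\qquad
\Bigl|\det\frac{\partial s}{\partial\xi}\Bigr|=\tau^k\{1+O(\tau)\}\prod_j\mu_j^{-2}.
\end{equation}
Finally, let $\tilde I=D^{-\T}ID^{-1}$ and $\tilde\Delta=D^{-\T}\Delta$. Assumption \ref{as:lan} gives, uniformly on compact sets,
\begin{equation}\label{eq:lan}
\ell_n(\theta^n+v/\sqrt n)\longrightarrow\Lambda(v)=v^\T\tilde\Delta-\tfrac12v^\T\tilde Iv .
\end{equation}
When $I$ is invertible, $e^\Lambda$ is proportional to the density of $DV$, where $V\sim\No(I^{-1}\Delta,I^{-1})$.

\subsection{Proof of Theorem \ref{thm:limit}}

The unnormalized mass outside $Y$ is at most $Ce^{-cn}$, by Assumption \ref{as:tail}(a). The mass inside $Y$ will be shown to be at least $e^{-o(n)}$, so we may work in $Y$.

\textit{Part (ii).} Let $v=\sqrt n(\theta-\theta^n)=(v_b,v_e,\sigma)$. Then $\mu=1/(ts^n+\gamma\sigma)\to1/(1/\nu+\gamma_0\sigma)$, and $\|R_n\|^2$ tends to the value of $U$ at this limit. The integrand is bounded by $Ce^{-c\|v\|^2}$. By \eqref{eq:lan} and dominated convergence, the unnormalized posterior of $v$ converges in total variation to $p_0e^{\Lambda(v)}\dd v_b\,\dd v_e\,\fm(\dd\sigma)$. After normalization, its $v_b$-marginal is $Q(\Delta,\fm)$.

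\textit{Part (i).} Now $\sqrt n\,\theta^n\to0$, so \eqref{eq:lan} also holds with $v=\sqrt n\,\theta=(v_b,v_e,\sigma)$. In these coordinates $\mu=1/(\gamma\sigma)$. By \eqref{eq:split},
\[
\|R_n-N(\nu-\mu)\|\le C(\|\theta\|+n^{-1/2})(1+\|\mu\|).
\]
Since $(1+\|\mu\|)^2\le C\{1+U(\mu)\}$, it follows that
\begin{equation}\label{eq:freeze}
\bigl|\|R_n\|^2-U(\mu)\bigr|\le C(\|\theta\|+n^{-1/2})\{1+U(\mu)\}.
\end{equation}

Choose $L$ in Lemma \ref{lem:faces} so large that $U(\mu)\ge2U(0)$ when $\max_j\mu_j>L$. If $Y$ is small enough, \eqref{eq:freeze} gives $\|R_n\|^2\ge U(0)$ on that set. There, some $\sigma_j$ is less than $1/(\gamma L)$. The mass of the set, measured in $v$, is therefore at most $C\gamma^{-1}e^{-\lambda U(0)}=o(W)$.

On the remaining set, the unnormalized posterior is $\Psi_n(v)\,\dd v_b\,\dd v_e\,m_n(\dd\sigma)$, where
\[
\Psi_n=1_Y(\theta)\,p_n\exp\bigl[\ell_n-\lambda\{\|R_n\|^2-U(\mu)\}\bigr].
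\]
We have $\lambda=O(\log t)=o(\sqrt n)$, so \eqref{eq:freeze} gives $\lambda|\|R_n\|^2-U(\mu)|\le o(1)(1+\|v\|)$ on this set. Thus $\Psi_n\le Ce^{-c\|v\|^2}$, and $\Psi_n\to p_0e^\Lambda$ uniformly on its bounded subsets. Decreasing $c$, we obtain
\[
|\Psi_n-p_0e^\Lambda|\le o(1)\,e^{-c\|v\|^2}.
\]
By Lemma \ref{lem:faces}, replacing $\Psi_n$ with $p_0e^\Lambda$ changes the measure by $o(W)$ in total variation.

Pass to a subsequence on which $w_J/W\to a_J$ for all $J$. For fixed $v_b$, apply Lemma \ref{lem:faces} to $\varphi(\sigma)=\int e^{\Lambda(v)}\dd v_e$. The marginal density of $v_b$, divided by $W$, converges to
\[
p_0\sum_Ja_J\iint e^{\Lambda(v)}\,\dd v_e\,\fm_J(\dd\sigma),
\]
and is bounded by $Ce^{-c\|v_b\|^2}$. The convergence thus holds in $L^1$. The mass of $Y$ is of order $n^{-(d+p)/2}W$, which is at least $e^{-o(n)}$ because $W\ge w_A$. Hence $q_n\to Q(\Delta,\sum_Ja_J\fm_J)$ in total variation. By dominated convergence, $Q(\Delta_n,\sum_Jw_J\fm_J)$ has the same limit. \qed

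\subsection{Proof of Theorem \ref{thm:main}(i)}

If $k\ge1$, condition \eqref{eq:crit} implies
\begin{equation}\label{eq:weak}
\lambda+n\tau^2\longrightarrow\infty ,
\end{equation}
because it forces $\gamma\to0$ along any subsequence on which $\lambda$ is bounded. If $k=0$, the coordinates $s$ and $\xi$ are absent, and \eqref{eq:weak} is not used.

Let $K_n=n$ under Assumption \ref{as:tail}(a), and $K_n=\min(n,\lambda)$ under Assumption \ref{as:tail}(b). In both cases $K_n/\log(n\lambda t)\to\infty$. Put $\mathcal N=\{\theta\in Y:s>0,\ n\|x-x_n\|^2\le K_n\}$. By Assumption \ref{as:tail} and \eqref{eq:split},
\begin{equation}\label{eq:env}
\ell_n-\lambda\|R_n\|^2\le
\begin{cases}
C-cn\|\theta-\theta^n\|^2-c\lambda(\|e\|^2+\|\xi\|^2)&\text{on }\mathcal N,\\
C-cK_n&\text{on the rest of }\mathcal C.
\end{cases}
\end{equation}

\textit{Step 1: the normal component.} On $\mathcal G$, define $v=(v_b,v_e,v_\xi)$ by
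\[
b=\frac{v_b}{\sqrt n},\qquad e=\frac{v_e}{\sqrt{n+\lambda}},\qquad \xi=\frac{v_\xi}{\sqrt{\lambda+n\tau^2}} .
\]
Let $\rho_{1n}=n/(n+\lambda)$ and $\rho_{2n}=n/(n+\lambda t^2)$, and pass to a subsequence on which they converge to $\rho_1$ and $\rho_2$. Define the block diagonal matrix
\[
T_n=\operatorname{diag}\{\mathrm{Id},\ \rho_{1n}^{1/2}\,\mathrm{Id},\ \rho_{2n}^{1/2}\operatorname{diag}(\nu^{-2})\},
\]
with limit $T$. For bounded $v$, \eqref{eq:weak} gives $(u,\xi)\to0$, and \eqref{eq:slack} gives $\sqrt n(\theta-\theta^n)\to Tv$. In particular, $\mathcal G\cap\mathcal N$ eventually contains any given compact set of values of $v$. By \eqref{eq:split} and \eqref{eq:lan}, uniformly on compact sets,
\begin{equation}\label{eq:quad}
\ell_n-\lambda\|R_n\|^2\longrightarrow v^\T T\tilde\Delta-\tfrac12v^\T Mv,
\end{equation}
where
\[
M=T\tilde IT+2\operatorname{diag}\{0,\ (1-\rho_1)\mathrm{Id},\ (1-\rho_2)N^\T N\}.
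\]

On $\mathcal G$ we have $\|\xi\|\le\|\nu_n(\theta)-\nu_n(\theta^n)\|+\|\mu-\mu^n\|\le Ct\|\theta-\theta^n\|$. Together with \eqref{eq:env}, this yields
\begin{equation}\label{eq:env2}
\ell_n-\lambda\|R_n\|^2\le C-c\|v\|^2\qquad\text{on }\mathcal G\cap\mathcal N .
\end{equation}
Hence $M$ is positive definite. The Jacobian in \eqref{eq:slack}, divided by $\tau^k$, is bounded and converges to a positive constant for fixed $v$. By dominated convergence, the posterior of $v$ restricted to $\mathcal G\cap\mathcal N$ converges in total variation to $\No(M^{-1}T\tilde\Delta,M^{-1})$. The unnormalized mass of $\mathcal G\cap\mathcal N$ is of exact order
\[
Z_n=n^{-d/2}(n+\lambda)^{-(p-k)/2}(n+\lambda t^2)^{-k/2}.
\]

To identify the limit, note from \eqref{eq:Gamma} that
\[
D^{-\T}\Gamma_nD^{-1}=\tilde I+\frac{2\lambda}{n}\operatorname{diag}\{0,\ \mathrm{Id},\ t^2\operatorname{diag}(\nu^2)N^\T N\operatorname{diag}(\nu^2)\}.
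\]
Thus $T_nD^{-\T}\Gamma_nD^{-1}T_n\to M$. Both $D$ and $T_n$ preserve the first block of coordinates, so
\begin{equation}\label{eq:ident}
H_n^{-1}\to(M^{-1})_{bb},\qquad(\Gamma_n^{-1}\Delta_n)_\beta\to(M^{-1}T\tilde\Delta)_b .
\end{equation}
This proves the assertions about $H_n$.

\textit{Step 2: the maximum likelihood estimator.} On $\mathcal N\setminus\mathcal G$ we have $\|\xi\|>\delta$, so $\|\mu-\mu^n\|\ge\delta/2$ and therefore $\|s-s^n\|\ge c\tau$. By \eqref{eq:env}, with a smaller $c$,
\begin{equation}\label{eq:off}
\ell_n-\lambda\|R_n\|^2\le C-c(\lambda+n\tau^2)-cn\|\theta-\theta^n\|^2-c\lambda\|e\|^2
\qquad\text{on }\mathcal N\setminus\mathcal G .
\end{equation}
The left side vanishes at $x_n$. By \eqref{eq:weak}, \eqref{eq:env}, \eqref{eq:env2} and \eqref{eq:off}, an approximate maximizer eventually lies in $\mathcal G\cap\mathcal N$ and has bounded $v$. By \eqref{eq:quad}, its coordinates $v$ converge to $M^{-1}T\tilde\Delta$. With \eqref{eq:ident}, this proves the expansion of $\hat\beta_n$.

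\textit{Step 3: the remaining mass.} The mass outside $\mathcal N$ is at most $Ce^{-cK_n}=o(Z_n)$. This completes the proof for $k=0$. For $k\ge1$, integrating \eqref{eq:off} over $\theta$ shows that the mass of $\mathcal N\setminus\mathcal G$, divided by $Z_n$, is at most
\[
C\exp\{-c(\lambda+n\tau^2)\}\,(1+\lambda\gamma^2)^{k/2}.
\]
This tends to zero if $\gamma$ is bounded, or if $\gamma\to\infty$ and $\lambda/\log\gamma\to\infty$. In those cases Steps 1 and 2 give the result.

Up to subsequences, the only other case is $\gamma\to\infty$ with $\lambda=O(\log\gamma)$. Assumption \ref{as:tail}(b) is then impossible, so Theorem \ref{thm:limit}(i) applies. For admissible $J\ne A$, \eqref{eq:w} gives a constant $C_J>0$ such that
\begin{equation}\label{eq:ratio}
\frac{w_J}{w_A}=C_J\exp\Bigl[-\frac{\delta_J^2}{2}\Bigl\{2\lambda-\frac{k-|J|}{\delta_J^2}\log(\lambda\gamma^2)\Bigr\}\Bigr].
\end{equation}
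Since $\log(\lambda\gamma^2)>0$ eventually, \eqref{eq:crit} makes each ratio tend to zero. Therefore $q_n\to Q(\Delta,\fm_A)$, which is the $v_b$-marginal of the density proportional to $\exp\Lambda(v_b,v_e,0)$. In the present case $\rho_1=1$ and $\rho_2=0$, so this is also the $v_b$-marginal of the normal law in Step 1. The result follows from \eqref{eq:ident} and Step 2. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii)}

We use the following fact about exponential families on an orthant.

\begin{lemma}\label{lem:nonnormal}
Let $\fm$ be a measure on $[0,\infty)^k$ whose support contains zero, with $\int e^{-c\|\sigma\|^2}\dd\fm<\infty$ for all $c>0$. For positive definite $\Sigma$, let $P_\eta(\dd\sigma)\propto\exp(\eta^\T\sigma-\sigma^\T\Sigma^{-1}\sigma/2)\,\fm(\dd\sigma)$. Suppose that $\alpha^\T\sigma$ is not $\fm$-almost everywhere constant. Then, for Lebesgue almost every $\eta$, its law under $P_\eta$ is neither normal nor a point mass.
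\end{lemma}

\begin{proof}
Let $\psi(\eta)$ be the logarithm of the normalizing constant. It is convex and real analytic on $\bbR^k$, and $\psi(\eta)\le C(1+\|\eta\|^2)$. Suppose that the conclusion fails on a set of positive measure. The third cumulant $\partial_\alpha^3\psi$ vanishes on that set, and hence everywhere, by analyticity. Writing $\mathcal V(\eta)=\partial_\alpha^2\psi(\eta)$ for the variance of $\alpha^\T\sigma$, we obtain
\[
\psi(\eta+a\alpha)=\psi(\eta)+a\,\partial_\alpha\psi(\eta)+\tfrac12a^2\mathcal V(\eta)\qquad(a\in\bbR).
\]
Thus $\mathcal V(\eta)=\lim_{a\to\infty}2\psi(\eta+a\alpha)/a^2$ is convex and bounded above on $\bbR^k$, so it is constant.

Now take $\eta=-a(1,\ldots,1)^\T$ with $a\to\infty$, and fix $\epsilon>0$. Since zero is in the support of $\fm$, the normalizing constant is at least $c_\epsilon e^{-a\epsilon/2}$. The unnormalized integral of $\|\sigma\|^2$ over $\{\sum_j\sigma_j>\epsilon\}$ is at most $Ce^{-a\epsilon}$. Hence $\int\|\sigma\|^2\dd P_\eta\to0$, and so $\mathcal V\equiv0$. This makes $\alpha^\T\sigma$ constant almost everywhere, a contradiction.
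\end{proof}

Since \eqref{eq:crit} fails, its left side is bounded above along a subsequence. Along it, $\gamma$ is bounded away from zero, and $\lambda=O\{\log(2+\gamma)\}$. This excludes Assumption \ref{as:tail}(b). A further subsequence satisfies the conditions of one of the two parts of Theorem \ref{thm:limit}.

In part (ii) of that theorem, $\fm$ has a positive density on a translate of the orthant. In part (i), we may assume that $w_J/W\to a_J$, and we put $\fm=\sum_Ja_J\fm_J$. Apply \eqref{eq:ratio} to an admissible set attaining the maximum in \eqref{eq:chi}. The ratio is bounded below, so $a_A<1$, and some face $J\neq A$ has positive weight. In both cases,
\[
\dTV\{q_n,Q(\Delta_n,\fm)\}=o_P(1),
\]
and some coordinate $\sigma_j$ varies freely on a part of $\fm$. Since column $j$ of $B$ is nonzero, $B$ has a row $\alpha^\T$ for which $\alpha^\T\sigma$ is not $\fm$-almost everywhere constant.

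By the formula for a conditional normal law, $Q(\Delta,\fm)$ is the law of $B\sigma+\zeta$, where $\zeta$ is normal and independent of $\sigma$. Here $\sigma\sim P_\eta$, with $\Sigma=SI^{-1}S^\T$ and $\eta=\Sigma^{-1}SI^{-1}\Delta$. Translating the corner of the orthant to zero only shifts $\eta$ by a constant. Let $\Delta$ now have the limit law of $\Delta_n$. Since $S$ has rank $k$, the vector $\eta$ has a density. By Lemma \ref{lem:nonnormal}, almost surely $\alpha^\T\sigma$ is neither normal nor constant.

The theorem of \citet{cramer1936} states that if a sum of two independent real random variables is normal, then each of them is normal or constant. Hence $Q(\Delta,\fm)$ is almost surely not normal. The normal laws, with the degenerate ones included, form a weakly closed set. So the total variation distance from $Q(\Delta,\fm)$ to this set is almost surely positive. That distance is continuous in $\Delta$, by dominated convergence. The continuous mapping theorem completes the proof. \qed

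\end{document}
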